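# Exact Conditions for Orbital Stabilization of Power Networks by Rotor-Angle Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when the synchronous orbit of a power network can be stabilized by currents that are injected at the generator terminals and computed from rotor angles. The network consists of round-rotor synchronous generators (SGs) with constant field and torque, lossy dynamic lines, and lossy shunt capacitors with balanced monotone loads. Jiang proved local stability for one leader–follower feedback, assuming a matrix inequality for each SG and a further inequality for the network. We allow the feedback to have memory and prove that, for any communication graph, local exponential stabilization is possible if and only if a static rank condition holds. Without communication or a frequency reference, the condition says that the steady-state torque balance has a full-rank Jacobian. With Jiang's graph and a frequency reference at the leader, it always holds. These controllers are designed from the full linearized model. We also give an explicit feedback that uses one stator current and a frequency reference in addition to rotor angles. If one gain exceeds an explicit bound and each SG satisfies a load-angle bound and a $3\times3$ matrix inequality, this feedback makes the orbit almost globally asymptotically stable.

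**Index Terms**—Decentralized control, dissipativity, fixed modes, orbital stability, synchronous generators.

## I. Introduction

This paper asks which synchronous orbits of a multimachine power network can be stabilized by rotor-angle feedback, and how much communication this takes. We retain the stator and line dynamics and all losses. The only actuator is an ideal current source at each SG terminal, and it must be idle on the orbit.

The closest work is that of Jiang [1], who introduced the feedback
$$\gamma_i=-\frac{\lambda_i}{L_i}\left(e^{j\theta_i}-e^{j(\bar\theta_i-\bar\theta_1)}e^{j\theta_1}\right),\tag{1}$$
where $\theta_i$ is a rotor angle and $\bar\theta_i$ is its steady-state phase. The main result [1, Proposition 4] gives local orbital stability under two hypotheses. The first is a matrix inequality for every SG, which forces the SG to absorb reactive power and to have damping $D>\lambda^2/(4R)$. The second is a scalar inequality involving the whole network. The feedback also requires SG 1 to broadcast its angle.

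Other studies use different settings or actuators. Almost global stability is known for one SG on an infinite bus [2], [3]. An energy-based multimachine analysis was proposed in [4], and networks with dynamic lines are stabilized through shaft torque and excitation in [5]. Terminal current injection with state feedback makes one SG passive in [6], [7], where the multimachine case is left for future work. Decentralized small-signal certificates such as [8], [9] give sufficient conditions. We know of no earlier necessary and sufficient condition for stabilization by rotor-angle feedback in this model.

Our main result, Proposition 2, is such a condition. It applies to a class of feedbacks with memory that contains (1), and to every communication graph. It involves only the steady-state equations, and it follows from the hypotheses of [1]. Let $\boldsymbol\Lambda$ and $\mathbf d$ be the sensitivities of the steady braking torques of the $g$ SGs to the angles and to the frequency. Three cases are as follows.

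| Communication | Frequency reference | Exponentially stabilizable |
|---|---|---|
| none | none | iff $\operatorname{rank}[\boldsymbol\Lambda\ \ \mathbf d]=g$ |
| strongly connected graph | none | iff $\mathbf d\ne0$ |
| rooted graph, as in (1) | at the root | always |

No lower bound on damping or inertia and no sign condition on reactive power is needed. The result is local, and the gains depend on the linearized network.

Our second result, Proposition 3, is explicit and almost global. We pass (1) through a high-pass filter and replace the leader by a simulated rotor driven by one stator current. With a frequency reference and one sufficiently large gain, the orbit is exponentially stable exactly when every SG is exponentially stable on an infinite bus. It is almost globally stable when every SG satisfies Condition 1 below.

The main proof rests on the fixed-mode theorem of Wang and Davison [10]; general tests for fixed modes are given in [11], [12]. The new step is that passivity of the electrical circuit excludes every nonzero fixed mode in the closed right half-plane, at every operating point. Some change to (1) is unavoidable: we show that it can leave the orbit unstable when only the network inequality of [1] is dropped.

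Section II describes the model. Section III treats one SG, and Section IV proves the network results. Section V gives examples, and Section VI concludes.

## II. Problem Setup

### A. Notation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For complex vectors, $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}(\mathbf u^*\mathbf v)$ and $\|\mathbf v\|_{\mathbf R}^2=\langle\mathbf v,\mathbf R\mathbf v\rangle$. The operator $\operatorname{col}$ stacks its arguments. Smoothness and derivatives refer to the identification $\mathbb C\cong\mathbb R^2$.

### B. Power Network Model

We use the model of [1]. SG $i$ is attached to node $i$, for $i=1,\dots,g$, and $\xi_i=e^{j\theta_i}$. With lines indexed by $e$, nodes indexed by $n$, and incidence matrix $\mathbf N$,
$$
\begin{aligned}
J_i\dot\omega_i&=T_i-D_i\omega_i+\lambda_i\langle I_i,j\xi_i\rangle,\qquad\dot\theta_i=\omega_i,\\
L_i\dot I_i&=-R_iI_i-\lambda_i\dot\xi_i+V_i,\\
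L_e\dot I_e&=-R_eI_e+\textstyle\sum_nN_{ne}V_n,\\
C_n\dot V_n&=-G_nV_n-\Upsilon_n(V_n)-\textstyle\sum_eN_{ne}I_e-I_n+\gamma_n.
\end{aligned}\tag{2}
$$
The stator current $I_n$ and the injection $\gamma_n$ appear only for $n\le g$. The following assumptions hold throughout.

**Assumption 1.** All constants $J,T,D,\lambda,L,R,C,G$ are positive. Each load $\Upsilon_n$ is smooth, monotone and balanced:
$$\langle\Upsilon_n(V)-\Upsilon_n(V'),V-V'\rangle\ge0,\qquad\Upsilon_n(e^{j\varphi}V)=e^{j\varphi}\Upsilon_n(V).$$

**Assumption 2.** For $\gamma=0$ there is a synchronous steady state, in which $\theta_i=\bar\theta_i+\bar\omega t$ with $\bar\omega>0$ and all currents and voltages are constant multiples of $e^{j\bar\omega t}$. Its orbit is $\Gamma$, and bars denote its values at $t=0$.

In [1], balance is stated through permutations of the three phases, and the rotation identity is needed only along $\Gamma$. We require it for all $V$, and our comparisons with [1] refer to such loads.

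Let $\mathbf y$ stack the stator currents, line currents and node voltages. Put $\mathbf E=\operatorname{diag}(L_i,L_e,C_n)$ and $\mathbf R=\operatorname{diag}(R_i,R_e,G_n)$. Then
$$\mathbf E\dot{\mathbf y}=(\mathbf W-\mathbf R)\mathbf y-\Upsilon(\mathbf y)-\mathbf B_s\operatorname{col}(\lambda_i\dot\xi_i)+\mathbf B_t\gamma .$$
Here $\mathbf W$ is real and skew-symmetric, and $\mathbf B_s$ and $\mathbf B_t$ insert a vector into the stator rows and the terminal rows. For real $\Omega$, define
$$\mathcal A_\Omega(\mathbf y)=(j\Omega\mathbf E+\mathbf R-\mathbf W)\mathbf y+\Upsilon(\mathbf y).$$
Assumption 1 gives $\mathcal A_\Omega(0)=0$ and
$$\langle\mathcal A_\Omega(\mathbf y)-\mathcal A_\Omega(\mathbf y'),\mathbf y-\mathbf y'\rangle\ge\|\mathbf y-\mathbf y'\|_{\mathbf R}^2.\tag{3}$$
Thus $\mathcal A_\Omega$ is an injective, proper local diffeomorphism, and hence a diffeomorphism. Finally, let
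$$\mu=\min\{R_i/L_i,\ R_e/L_e,\ G_n/C_n\},$$
with the minimum taken over all SGs, lines and nodes.

### C. Orbital Stability

Every closed loop below is invariant under a common rotation of all angles and space vectors. Factoring out this rotation, for instance by normalizing $\theta_1=\bar\theta_1$, gives the *reduced system*. In it, $\Gamma$ together with the steady controller states is an equilibrium.

**Definition 1.** The orbit $\Gamma$ is *exponentially stable with rate $a>0$* if sufficiently small deviations from this equilibrium obey $\|\mathbf z(t)\|\le ce^{-at}\|\mathbf z(0)\|$ for a constant $c$. It is *almost globally asymptotically stable* if it is stable and attracts all closed-loop initial states outside a set of measure zero.

Exponential stability is equivalent to a Hurwitz reduced Jacobian. It implies asymptotic stability in the sense of [1].

## III. Large-Signal Dissipativity of a Synchronous Generator

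This section prepares Proposition 3. We omit the SG index.

### A. Error Dynamics

Write $V=(\bar V+\eta)e^{j\bar\omega t}$ and $Z=R+j\bar\omega L$. Define $P\ge0$ and the load angle $\beta$ by $Pe^{j\beta}=\lambda\bar\xi\,(\bar V/Z)^*$. Introduce
$$\delta=\theta-\bar\theta-\bar\omega t,\qquad\nu=\dot\delta,\qquad\hat\xi=\bar\xi e^{j\delta},\qquad\zeta=Ie^{-j\bar\omega t}-\frac{\bar V-j\bar\omega\lambda\hat\xi}{Z}.$$
With $h(\delta)=\sin(\beta+\delta)-\sin\beta$, substitution into (2) gives
$$
\begin{aligned}
J\dot\nu&=-D\nu-Ph(\delta)+\lambda\langle\zeta,j\hat\xi\rangle,\\
L\dot\zeta&=-Z\zeta-j\lambda(R/Z)\nu\hat\xi+\eta .
\end{aligned}\tag{4}
$$
For $\eta=0$, this is the SG *on its infinite bus*.

### B. Dissipativity Condition

For $|\beta|<\pi/2$, the integrals of $h$ and $|h|$ over a period are $-2\pi\sin\beta$ and $4(\cos\beta+\beta\sin\beta)$. Hence $h+\alpha|h|$ has mean zero for
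$$\alpha=\frac{\pi\sin\beta}{2(\cos\beta+\beta\sin\beta)}.$$

**Condition 1.** We have $|\beta|<\pi/2$, and for some $\sigma>0$,
$$\mathbf Q=\begin{bmatrix}D-\sigma J&-\tfrac12|\alpha|(P+\sigma D)&-\lambda\\ *&\sigma P&-\tfrac12\sigma\lambda\\ *&*&|Z|\end{bmatrix}\succ0 .$$

Consider the storage function
$$H=\tfrac12J\nu^2+\sigma J\nu h(\delta)+(P+\sigma D)\int_0^\delta(h+\alpha|h|)+\frac{|Z|L}{2R}|\zeta|^2,$$
which is well defined and $C^1$ on $\mathbb T\times\mathbb R\times\mathbb C$. The correction $\alpha|h|$ is the Bakaev–Guzh device for pendulum-like systems [13], and a similar cross term appears in [1]. The comparison of an SG with a forced pendulum is used in [2]. We do not claim that Condition 1 improves on the single-machine criteria of [2], [3]. We use it because it gives a dissipation inequality with an input.

**Proposition 1 (Energy balance).** *Under Condition 1, every solution of (4) satisfies*
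$$\dot H\le-\mathbf q^{\mathsf T}\mathbf Q\mathbf q+\frac{|Z|}{R}\langle\zeta,\eta\rangle,\qquad\mathbf q=\operatorname{col}(|\nu|,|h(\delta)|,|\zeta|).$$

*Proof.* The first three terms of $H$ have derivative
$$-(D-\sigma Jh')\nu^2-\sigma Ph^2+\alpha(P+\sigma D)\nu|h|+\lambda(\nu+\sigma h)\langle\zeta,j\hat\xi\rangle .$$
The derivative of the last term is at most $-|Z||\zeta|^2+\lambda|\nu||\zeta|+(|Z|/R)\langle\zeta,\eta\rangle$. Add these, use $h'\le1$, and bound the cross terms by their absolute values. ∎

**Corollary 1.** *Assume Condition 1. If $\eta$ is continuous and decays exponentially, every solution $(\delta,\nu,\zeta)$ of (4) converges to $(0,0,0)$ or to $(\pi-2\beta,0,0)$. For $\eta=0$, both equilibria are hyperbolic, the first is stable, and the second is unstable.*

*Proof.* Young's inequality gives $\dot H\le-c\|\mathbf q\|^2+c'|\eta|^2$ with $c>0$. Since $H$ is proper and bounded below, the solution is bounded and $\mathbf q$ is square integrable. Barbalat's lemma gives $\mathbf q\to0$. The zeros of $h$ in $\mathbb T$ are $0$ and $\pi-2\beta$, which proves convergence.

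At these zeros the slope of $h$ is $h_0=\cos\beta$ and $h_0=-\cos\beta$, respectively. Let $\tilde\delta$ be the deviation from the zero, and put
$$H_2=\tfrac12J\nu^2+\sigma Jh_0\nu\tilde\delta+\tfrac12(P+\sigma D)h_0\tilde\delta^2+\frac{|Z|L}{2R}|\zeta|^2 .$$
Repeat the computation in Proposition 1 with $h_0\tilde\delta$ in place of $h$. It shows that $\dot H_2$ is negative definite along the linearization. By the inertia theorem [14], the linearization is hyperbolic, and its number of unstable eigenvalues equals the number of negative eigenvalues of $H_2$. For $h_0>0$, the form $H_2$ is positive definite because $\sigma J<D$. For $h_0<0$, it takes negative values. ∎

## IV. Stabilization of Multimachine Systems

### A. Admissible Feedbacks

An *information pattern* specifies the set $\mathcal N_i$ of other SGs whose angles controller $i$ receives, and the set $\mathcal R$ of controllers that have $\bar\omega$ as a reference. Its graph has an arc $l\to i$ for each $l\in\mathcal N_i$.

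Each controller observes its own rotor through a phase-locked loop with a fixed gain $p\ge\mu$:
$$\dot\vartheta_i=\Omega_i+2p\sin(\theta_i-\vartheta_i),\qquad\dot\Omega_i=p^2\sin(\theta_i-\vartheta_i).\tag{5}$$
Its measurement vector $\mathbf m_i$ has the entries

- $\sin(\theta_i-\vartheta_i)$;
- $\sin(\theta_l-\theta_i-\bar\theta_l+\bar\theta_i)$, for $l\in\mathcal N_i$;
- $\Omega_i-\bar\omega$, if $i\in\mathcal R$.

**Definition 2.** An *admissible feedback* has the form
$$\dot{\mathbf w}_i=F_i(\mathbf w_i,\mathbf m_i),\qquad u_i=U_i(\mathbf w_i,\mathbf m_i),\qquad\gamma_i=\xi_iu_i,$$
where $\mathbf w_i$ is a finite-dimensional real state, and $F_i,U_i$ are smooth near the origin and vanish there.

Such a feedback measures only rotor angles. On $\Gamma$ we have $\vartheta_i=\theta_i$, $\Omega_i=\bar\omega$, $\mathbf w_i=0$ and $\gamma_i=0$. Near $\Gamma$, the feedback (1) is admissible for the pattern $\mathcal N_1=\mathcal R=\emptyset$, $\mathcal N_i=\{1\}$ for $i>1$.

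### B. Static Torque Balance

Let the rotors turn at a common speed $\Omega$ with phases $\theta$, and let $u$ be constant. By (3), the circuit equation
$$\mathcal A_\Omega(\mathbf y)=-j\Omega\mathbf B_s\operatorname{col}(\lambda_i\xi_i)+\mathbf B_t\operatorname{col}(\xi_iu_i)\tag{6}$$
has a unique solution $\mathbf y(\theta,\Omega,u)$, which is smooth. The resulting net torques are
$$f_i(\theta,\Omega,u)=T_i-D_i\Omega+\lambda_i\langle I_i(\theta,\Omega,u),j\xi_i\rangle .$$
At $(\bar\theta,\bar\omega,0)$, put
$$\boldsymbol\Lambda=-\partial_\theta f\in\mathbb R^{g\times g},\qquad\mathbf d=-\partial_\Omega f\in\mathbb R^g,\qquad\mathbf S_i=\partial_{u_i}f\in\mathbb R^{g\times2}.$$
Rotation invariance gives $\boldsymbol\Lambda\mathbb 1=0$. For $\delta\in\mathbb R^g$ and $\nu\in\mathbb R$, let $Y_i(\delta,\nu)$ list the differences $\delta_l-\delta_i$ for $l\in\mathcal N_i$, followed by $\nu$ if $i\in\mathcal R$.

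**Condition 2.** There are real matrices $\mathbf K_i$ for which the square linear system
$$\boldsymbol\Lambda\delta+\mathbf d\nu=\sum_{i=1}^g\mathbf S_i\mathbf K_iY_i(\delta,\nu),\qquad\delta_1=0,\tag{7}$$
has only the zero solution.

The determinant of (7) is a polynomial in the gains. So if Condition 2 holds, almost every choice of gains verifies it.

### C. Exact Network Stabilization Result

**Proposition 2 (Main result).** *Under Assumptions 1 and 2, the following are equivalent for every information pattern.*

1. *Some admissible feedback makes $\Gamma$ exponentially stable.*
2. *Condition 2 holds.*
3. *For every $a\in(0,\mu)$, some admissible feedback with linear $F_i,U_i$ makes $\Gamma$ exponentially stable with rate $a$.*

The proof uses two lemmas.

**Lemma 1 (Wang and Davison [10]).** *Consider a real system $\dot x=Ax+\sum_iB_iu_i$, $m_i=C_ix$. Call $s\in\mathbb C$ a fixed mode if it is an eigenvalue of $A+\sum_iB_iK_iC_i$ for all real $K_i$. There are proper finite-dimensional linear time-invariant controllers $m_i\mapsto u_i$ that make the closed-loop state matrix Hurwitz if and only if every fixed mode has negative real part.*

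In the next lemma and in the proof of Proposition 2, space vectors are elements of $\mathbb R^2$, and $j$ acts on them as a quarter turn. Complex scalars arise only from complexifying this real system. Let
$$\mathbf A(s)=s\mathbf E+\mathcal A_{\bar\omega}'(\bar{\mathbf y}),\qquad[\mathbf S_1(s)\ \cdots\ \mathbf S_g(s)]=\boldsymbol\Theta\mathbf B_s^{\mathsf T}\mathbf A(s)^{-1}\mathbf B_t\boldsymbol\Xi .$$
Here $\boldsymbol\Theta$ is block diagonal with $1\times2$ blocks $\lambda_i(j\bar\xi_i)^{\mathsf T}$, and $\boldsymbol\Xi$ is block diagonal with the rotations by $\bar\theta_i$. Thus $\mathbf S_i(s)$ is the transfer matrix from $u_i$ to the torques when the rotors are held on their steady motion. In particular, $\mathbf S_i(0)=\mathbf S_i$.

**Lemma 2.** *If $\operatorname{Re}s>-\mu$, then $\mathbf A(s)$ is invertible, and there are vectors $\mathbf c_i(s)\in\mathbb C^2$, real when $s$ is real, such that*
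$$\boldsymbol\Pi(s)=[\mathbf S_1(s)\mathbf c_1(s)\ \cdots\ \mathbf S_g(s)\mathbf c_g(s)]$$
*is invertible.*

Appendix A contains the proof.

*Proof of Proposition 2.* Regard (2) and (5) as a plant with inputs $u_i$ and outputs $\mathbf m_i$. Let $\Delta(s,K)$ be the characteristic polynomial of its reduced linearization under static feedback $u_i=K_i\mathbf m_i$.

*Step 1 (Nonzero modes).* Fix $s\ne0$ with $\operatorname{Re}s>-\mu$. We show that $s$ is not a fixed mode.

Linearize the unreduced plant in the frame rotating at $\bar\omega$. The tangent vector to $\Gamma$ is annihilated by the state matrix and by all output matrices. The reduced linearization is the quotient by this vector. Hence the unreduced characteristic polynomial is $s\Delta(s,K)$, for real or complex gains $K$.

Consider a vector that satisfies the unreduced closed-loop eigenvalue equation at $s$, and let $\delta\in\mathbb C^g$ be its rotor-angle part. Its speed part is $s\delta$. Since $s\ne-p$, the states of (5) are linear functions of $\delta$, and the first entry of $\mathbf m_i$ is $s^2\delta_i/(s+p)^2$. Since $\mathbf A(s)$ is invertible, the electrical part is a linear function of $\delta$ and $u$. After eliminating it, the swing equations read
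$$\mathbf H(s)\delta=\sum_i\mathbf S_i(s)u_i,$$
where the $g\times g$ matrix $\mathbf H(s)$ does not depend on $K$.

Choose the complex gain $K_i$ whose first column is $\kappa(s+p)^2s^{-2}\mathbf c_i(s)$ and whose other columns vanish. Then $u_i=\kappa\mathbf c_i(s)\delta_i$, so
$$\big(\mathbf H(s)-\kappa\boldsymbol\Pi(s)\big)\delta=0 .$$
By Lemma 2, this matrix is invertible for large $\kappa$. Then $\delta=0$ and $u=0$, and the whole vector vanishes. Thus $\Delta(s,K)\ne0$ for some complex $K$. A polynomial in the entries of $K$ that vanishes at all real points vanishes identically. Therefore $\Delta(s,K)\ne0$ for some real $K$.

*Step 2 (The zero mode).* Consider a kernel vector of the reduced closed-loop Jacobian, with angle part $\delta$ and $\delta_1=0$. The angle equations force all speed components to equal one number $\nu$. By (5), the first entry of $\mathbf m_i$ vanishes and the $\Omega_i$ component equals $\nu$. Hence $u_i=\mathbf K_iY_i(\delta,\nu)$, where $\mathbf K_i$ consists of the remaining columns of $K_i$.

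The electrical equations are now the derivative of (6), so the swing equations become (7). Conversely, these relations extend each solution of (7) to exactly one kernel vector. Thus zero is not a fixed mode if and only if Condition 2 holds.

*Step 3 (Conclusion).* If statement 1 holds, the linearized controllers stabilize the reduced linearization. Lemma 1 and Step 2 give statement 2.

If statement 2 holds, Steps 1 and 2 place every fixed mode in $\operatorname{Re}s\le-\mu$. Apply Lemma 1 with the state matrix increased by $a\mathbf I$, and then subtract $a\mathbf I$ from the state matrix of each controller. The resulting reduced Jacobian has its spectrum in $\operatorname{Re}s<-a$. This gives statement 3, which implies statement 1. ∎

**Corollary 2.** *Under Assumptions 1 and 2:*

*(a) If there are no links and $\mathcal R=\emptyset$, Condition 2 holds if and only if $\operatorname{rank}[\boldsymbol\Lambda\ \ \mathbf d]=g$.*

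*(b) If every SG can be reached along arcs from some $r\in\mathcal R$, Condition 2 holds.*

*(c) If the graph is strongly connected and $\mathcal R=\emptyset$, Condition 2 holds if and only if $\mathbf d\ne0$.*

*(d) The hypotheses of [1, Proposition 4] imply Condition 2 for the pattern of (1).*

*Proof.* In (a), the right side of (7) vanishes, and $\boldsymbol\Lambda\mathbb 1=0$.

For (b), take a spanning tree rooted at $r$, and let $\pi(i)$ be the parent of $i$. The numbers $v_i=\delta_{\pi(i)}-\delta_i$ for $i\ne r$, together with $v_r=\nu$, are coordinates for the unknowns in (7). Choose $\mathbf K_iY_i=\kappa\mathbf c_i(0)v_i$. The right side of (7) becomes $\kappa\boldsymbol\Pi(0)v$, so the system is nonsingular for large $\kappa$.

For (c), if $\mathbf d=0$, then $(\delta,\nu)=(0,1)$ solves (7) for all gains. Otherwise, choose $r$ with $(\boldsymbol\Pi(0)^{-1}\mathbf d)_r\ne0$, and use the gains from (b) with $\mathbf K_r=0$. Multiply (7) by $\boldsymbol\Pi(0)^{-1}$. Its determinant in the coordinates $v$ is a polynomial in $\kappa$. The coefficient of $\kappa^{g-1}$ is $(-1)^{g-1}(\boldsymbol\Pi(0)^{-1}\mathbf d)_r\ne0$.

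For (d), the proof in [1] gives a Lyapunov function with a positive definite quadratic part. Its derivative is bounded by a negative definite quadratic form plus cubic terms. So (1) makes $\Gamma$ exponentially stable, and Proposition 2 applies. ∎

**Remark 1.** The bound $\mu$ cannot be raised in general. If all lines of a cycle have $R_e/L_e=\mu$, the loop flux $\Phi=\sum\pm L_eI_e$ obeys $\dot\Phi=-\mu\Phi$ under every injection.

**Remark 2.** In case (a), the feedback preserves power sharing. After a small change of the torques $T_i$, the implicit function theorem gives a nearby synchronous orbit of the uncontrolled network. The same feedback vanishes on this orbit and, by continuity of the Jacobian, stabilizes it.

No smooth rotation-invariant feedback can do this when $\operatorname{rank}[\boldsymbol\Lambda\ \ \mathbf d]<g$, even if it measures the full state. Exponential stability would make the closed-loop steady state a smooth function of the torques. Differentiating $f=0$ with $u=0$ would then give a right inverse of $[\boldsymbol\Lambda\ \ \mathbf d]$.

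### D. An Explicit Feedback With Almost Global Convergence

Proposition 2 does not estimate the region of attraction, and its controllers may have high order or be unstable in isolation. We now give a feedback with one complex state per SG and one shared simulated rotor, in the spirit of the synchronverter [15].

Put $k_i=\lambda_i/L_i$ and $z_i=\bar\xi_ie^{j\varphi}$. The phase $\varphi$ is computed at SG 1 and broadcast. For gains $J_0,D_0>0$, define
$$
\begin{aligned}
\gamma_i&=\chi_i-k_i(\xi_i-z_i),\qquad L_i\dot\chi_i=-R_i\gamma_i,\qquad\dot\varphi=\omega_0,\\
J_0\dot\omega_0&=T_1-D_1\omega_0-(D_0-D_1)(\omega_0-\bar\omega)+\lambda_1\langle I_1-\gamma_1,jz_1\rangle .
\end{aligned}\tag{8}
$$
On $\Gamma$ we have $z_i=\xi_i$, $\chi_i=0$ and $\omega_0=\bar\omega$. Let
$$D_*=\frac{\lambda_1}{\mu\sqrt{R_1}}\Big(\sum_{i=1}^gk_i^2\,(R_i+1/G_i)\Big)^{1/2}.$$
We consider two tunings.

- **(A)** $D_0>D_*$.
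- **(B)** $D_0=D_1$ and $J_0>D_*/\mu$, provided that $\bar\omega$ is the only real zero of $f_1(\bar\theta,\cdot,0)$ and is simple.

Tuning (A) is available for every network. Tuning (B) uses no frequency reference.

**Proposition 3.** *Under Assumptions 1 and 2, apply (8) with tuning (A) or (B).*

1. *The orbit $\Gamma$ is exponentially stable if and only if, for every SG, the origin of (4) with $\eta=0$ is exponentially stable.*
2. *If every SG satisfies Condition 1, then $\Gamma$ is exponentially stable and almost globally asymptotically stable.*

*Proof. Step 1 (Cascade form).* Let $\mathbf x$ be $\mathbf y$ with each stator current replaced by
$$x_i=I_i-\gamma_i+k_iz_i=I_i+k_i\xi_i-\chi_i .$$
By (2) and (8),
$$L_i\dot x_i=-R_ix_i+V_i+R_ik_iz_i,\qquad-I_i+\gamma_i=-x_i+k_iz_i .$$
Put $\mathbf X=e^{-j\varphi}\mathbf x$, $\tau(\mathbf X)=\lambda_1\langle X_1,j\bar\xi_1\rangle$, and
$$\mathbf b=\mathbf B_s\operatorname{col}(R_ik_i\bar\xi_i)+\mathbf B_t\operatorname{col}(k_i\bar\xi_i).$$
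We obtain the autonomous system
$$
\begin{aligned}
\mathbf E\dot{\mathbf X}&=\mathbf b-\mathcal A_{\omega_0}(\mathbf X),\\
J_0\dot\omega_0&=T_1-D_1\omega_0-(D_0-D_1)(\omega_0-\bar\omega)+\tau(\mathbf X).
\end{aligned}\tag{9}
$$
The variables $(\mathbf X,\omega_0)$ and $(\theta_i-\varphi,\ \omega_i,\ e^{-j\varphi}I_i)$ are global coordinates for the reduced closed loop. System (9) drives the SGs, and they do not act back on it.

**Lemma 3.** *With tuning (A) or (B), the equilibrium of (9) corresponding to $\Gamma$ is globally exponentially stable.*

Appendix B contains the proof.

*Step 2 (Local behavior).* When (9) is at its equilibrium, each SG obeys its infinite-bus equations. At any equilibrium of the reduced closed loop, the Jacobian is therefore block triangular. Its diagonal blocks are the Hurwitz Jacobian of (9) and the $g$ infinite-bus Jacobians. This proves statement 1.

*Step 3 (Global behavior).* By Lemma 3, $\varphi(t)-\bar\omega t$ converges exponentially along every solution. After rotating the solution, we may take the limit to be zero. Then each $\eta_i=V_ie^{-j\bar\omega t}-\bar V_i$ decays exponentially.

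By Corollary 1, every reduced solution converges to one of $2^g$ equilibria. By Step 2 and Corollary 1, all of them are hyperbolic, and exactly the one corresponding to $\Gamma$ is stable. The stable manifolds of the others have positive codimension. Their union has measure zero, and so does its preimage in the unreduced state space. ∎

**Remark 3.** The matrix inequality of [1] gives a strict quadratic Lyapunov function for the linearized SG on its infinite bus [1, Propositions 2 and 3]. With tuning (A), statement 1 therefore yields the conclusion of [1, Proposition 4] without its network inequality.

**Remark 4.** If (A) or (B) holds with $(J_0,D_0)=(J_1,D_1)$, no simulated rotor is needed. Take $\varphi=\theta_1-\bar\theta_1$ and $\gamma_1=\chi_1=0$. The same proof applies, with the conditions on the SGs imposed only for $i\ge2$. The feedback is then (1) passed through the filters $s/(s+R_i/L_i)$, and it measures only rotor angles.

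## V. Numerical Examples

### A. The Network Inequality Cannot Be Dropped for Feedback (1)

Take $g$ identical cells with $\Upsilon=0$. Each has an SG with $J=R=L=\lambda=1$ and $D=2$, and a terminal with $G=1/10$ and $C=2/5$. A line of resistance $10$ and inductance $N$ joins the terminal to a second node with $G=N^{-3}$ and $C=N^{-1}$.

Join the terminals by identical tie lines of impedance $Z_t$ along any connected graph. Choose $T$ so that equal angles and $\bar\omega=1$ form a steady state. The passive part of a cell has admittance
$$Y_c(\Omega)=\frac1{10}+\frac{2j\Omega}5+\Big(10+j\Omega N+\frac N{N^{-2}+j\Omega}\Big)^{-1}.$$
For an eigenvalue $\ell$ of the graph Laplacian, the admittance seen by the internal voltages is
$$Y^{(\ell)}=\big[1+j\Omega+(Y_c+\ell/Z_t)^{-1}\big]^{-1}.$$
Put $\varrho=1+(1+j)Y_c(1)$. At $\Omega=1$, as $N\to\infty$,
$$Y_c\to\frac{1+2j}5,\qquad\frac{Y_c'}N\to-\frac j{50},\qquad\varrho\to\frac{4+3j}5,\qquad Y^{(0)}\to\frac{2+j}5 .$$
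Since $(Y^{(0)})'=Y_c'/\varrho^2+O(1)$, we also have $N^{-1}\operatorname{Re}(Y^{(0)})'\to-12/625$. Fix a large $N$.

*Every SG satisfies the matrix inequality of [1].* That inequality asks for $\sigma>0$ with
$$\begin{bmatrix}D-\sigma J&0&\lambda/2\\ *&\sigma\mathcal K&-\tfrac\lambda2(R/L-\sigma)\\ *&*&R\end{bmatrix}\succ0,\qquad\mathcal K=\lambda\langle\bar I,\bar\xi\rangle .$$
Here $\mathcal K=\operatorname{Im}Y^{(0)}>0$, and $\sigma=1$ works.

*Feedback (1) leaves $\Gamma$ unstable.* We have $\mathbf d=d_0\mathbb 1$ with
$$d_0=2+\operatorname{Re}Y^{(0)}+\operatorname{Re}(Y^{(0)})'<0 .$$
The set on which all cells agree and the tie currents vanish is invariant, and (1) vanishes on it. The dynamics there are those of one cell. By a Schur complement, its monic reduced characteristic polynomial takes the value $d_0\det(\mathbf E^{-1}\mathbf A(0))$ at zero. This value is negative, because $\mathbf A(0)$ has a positive definite symmetric part. So there is a positive eigenvalue.

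For $g=1$, every rotation-invariant memoryless rotor-angle feedback that vanishes on $\Gamma$ is identically zero. Memory is therefore necessary in general.

*The orbit can be stabilized without communication.* The matrix $\boldsymbol\Lambda$ is symmetric, with eigenvalues $\operatorname{Im}(Y^{(0)}-Y^{(\ell)})$. For $\ell>0$,
$$Y^{(0)}-Y^{(\ell)}=-\big(\varrho^2Z_t/\ell+(1+j)\varrho\big)^{-1}.$$
The numbers $\varrho^2$, $Z_t$ and $(1+j)\varrho$ lie in the open first quadrant, so these eigenvalues are positive. The range of $\boldsymbol\Lambda$ is thus $\mathbb 1^\perp$, and $\operatorname{rank}[\boldsymbol\Lambda\ \ \mathbf d]=g$. Corollary 2(a) applies. So does Proposition 3(1), with tuning (A).

### B. Range of Condition 1

Take the parameters of [1, Table II]: $\bar\omega=|\bar V|=1$, $R=0.0211$, $L=2.1$, $\lambda=0.711$, $J=3.53$ and $D=19$. Then $P\approx0.3386$. Put $\sigma=P/D$ and $\varepsilon=\lambda^2/(|Z|D)\approx0.01267$. A Schur complement reduces $\mathbf Q\succ0$ to
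$$(1-\varepsilon-PJ/D^2)(1-\varepsilon/4)>(|\alpha|+\varepsilon/2)^2 .$$
The left side exceeds $0.98$, so the inequality holds for $|\alpha|\le0.98$. Now $|\alpha|$ increases with $|\beta|$ and is about $0.9763$ at $|\beta|=1.1$. Proposition 3 therefore gives almost global stability for any network of such SGs with load angles $|\beta|\le1.1$.

The local result of [1] requires $\mathcal K=P\cos\beta-\lambda^2\bar\omega^2L/|Z|^2>0$. For these parameters, this restricts $|\beta|$ to less than about $0.78$.

## VI. Conclusion

For constant-field SGs, lossy dynamic lines and balanced monotone loads, the only obstruction to local exponential stabilization by admissible rotor-angle feedback is a rank defect in the steady-state equations. Communication and frequency references are needed only to remove this defect. An explicit filtered feedback with a simulated leader gives almost global stability when each SG satisfies Condition 1. We have not treated limits on the injected current, or field and damper dynamics.

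## Appendix

### A. Proof of Lemma 2

*Step 1 (Passivity of the circuit).* By (3), the symmetric part of the real matrix $\mathcal A'_{\bar\omega}(\bar{\mathbf y})$ is at least $\mathbf R$. For $\operatorname{Re}s>-\mu$, it follows that
$$\tfrac12\big(\mathbf A(s)+\mathbf A(s)^*\big)\succeq(\operatorname{Re}s)\mathbf E+\mathbf R\succ0 .$$
Hence $\mathbf A=\mathbf A(s)$ and all its principal submatrices are invertible. Moreover,
$$\mathbf A^{-1}+\mathbf A^{-*}=\mathbf A^{-1}(\mathbf A+\mathbf A^*)\mathbf A^{-*}\succ0.$$

*Step 2 (From terminal voltages to torques).* The stator block $\mathbf Z_s=\mathbf B_s^{\mathsf T}\mathbf A\mathbf B_s$ is invertible and block diagonal, with one $2\times2$ block per SG. If $\mathbf A\mathbf v=\mathbf B_t\gamma$, the stator rows say that $\mathbf Z_s\mathbf B_s^{\mathsf T}\mathbf v=\mathbf B_t^{\mathsf T}\mathbf v$. Therefore
$$[\mathbf S_1(s)\ \cdots\ \mathbf S_g(s)]=\boldsymbol\Theta\mathbf Z_s^{-1}\,\mathbf B_t^{\mathsf T}\mathbf A^{-1}\mathbf B_t\,\boldsymbol\Xi .$$

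*Step 3 (Choice of directions).* The matrix $\mathbf V=(\boldsymbol\Theta\mathbf Z_s^{-1})^*$ is block diagonal with nonzero $2\times1$ blocks. Let $\mathbf c_i(s)$ be the blocks of $\boldsymbol\Xi^{-1}\mathbf V$, which are real for real $s$. Then
$$\boldsymbol\Pi(s)=(\mathbf B_t\mathbf V)^*\mathbf A^{-1}(\mathbf B_t\mathbf V).$$
Since $\mathbf B_t\mathbf V$ has full column rank, Step 1 shows that $\boldsymbol\Pi(s)$ has a positive definite Hermitian part. It is thus invertible. ∎

### B. Proof of Lemma 3

*Step 1 (Bounds uniform in frequency).* Write $\|\cdot\|$ for $\|\cdot\|_{\mathbf R}$. Put $b_0=\|\mathbf b\|_{\mathbf R^{-1}}$ and $c_0=\lambda_1/\sqrt{R_1}$, so that $D_*=b_0c_0/\mu$. For all $\mathbf v,\mathbf w$,
$$|\tau(\mathbf v)|\le c_0\|\mathbf v\|,\qquad|\langle\mathbf v,\mathbf E\mathbf w\rangle|\le\|\mathbf v\|\,\|\mathbf w\|/\mu .$$
Let $\mathbf X_\Omega$ solve $\mathcal A_\Omega(\mathbf X_\Omega)=\mathbf b$. Comparison with (6) gives
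$$\mathbf X_\Omega=\mathbf y(\bar\theta,\Omega,0)+\mathbf B_s\operatorname{col}(k_i\bar\xi_i).$$
Consequently,
$$f_0(\Omega):=f_1(\bar\theta,\Omega,0)=T_1-D_1\Omega+\tau(\mathbf X_\Omega),$$
and the equilibrium of (9) is $(\mathbf X_{\bar\omega},\bar\omega)$.

By (3), $\|\mathbf X_\Omega\|\le b_0$. Differentiating in $\Omega$ gives $\mathcal A_\Omega'(\mathbf X_\Omega)\,\partial_\Omega\mathbf X_\Omega=-j\mathbf E\mathbf X_\Omega$, and hence $\|\partial_\Omega\mathbf X_\Omega\|\le b_0/\mu$. Below, $\nu=\omega_0-\bar\omega$.

*Step 2 (Tuning (A)).* We use a shifted energy in the rotor frame, as in [4]. Let $\mathbf e=\mathbf X-\mathbf X_{\bar\omega}$. Then
$$\mathbf E\dot{\mathbf e}=-\big(\mathcal A_{\omega_0}(\mathbf X)-\mathcal A_{\omega_0}(\mathbf X_{\bar\omega})\big)-j\nu\mathbf E\mathbf X_{\bar\omega},\qquad J_0\dot\nu=-D_0\nu+\tau(\mathbf e).$$
The quadratic form $\mathcal V=\frac{\mu c_0}{2b_0}\langle\mathbf e,\mathbf E\mathbf e\rangle+\frac12J_0\nu^2$ satisfies
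$$\dot{\mathcal V}\le-\frac{\mu c_0}{b_0}\|\mathbf e\|^2+2c_0\|\mathbf e\|\,|\nu|-D_0\nu^2 .$$
The right side is negative definite because $D_0>D_*$. This proves the claim for (A).

*Step 3 (Tuning (B)).* Now let $\mathbf e=\mathbf X-\mathbf X_{\omega_0}$. Then
$$\mathbf E\dot{\mathbf e}=-\big(\mathcal A_{\omega_0}(\mathbf X)-\mathcal A_{\omega_0}(\mathbf X_{\omega_0})\big)-\dot\omega_0\,\mathbf E\,\partial_\Omega\mathbf X_{\omega_0},\qquad J_0\dot\omega_0=f_0(\omega_0)+\tau(\mathbf e).$$
The function $\mathcal V=\frac{\mu^2c_0}{2b_0}\langle\mathbf e,\mathbf E\mathbf e\rangle-\int_{\bar\omega}^{\omega_0}f_0$ satisfies
$$\dot{\mathcal V}\le-\frac{\mu^2c_0}{b_0}\|\mathbf e\|^2+2c_0\|\mathbf e\|\,|\dot\omega_0|-J_0\dot\omega_0^2 .$$
This form is negative definite because $J_0>D_*/\mu$. Since $f_0(\omega_0)=J_0\dot\omega_0-\tau(\mathbf e)$, we get $\dot{\mathcal V}\le-c\,(\|\mathbf e\|^2+f_0(\omega_0)^2)$ for some $c>0$.

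The quotient $-f_0(\Omega)/(\Omega-\bar\omega)$ extends continuously to $\mathbb R$, never vanishes, and tends to $D_1$ at $\pm\infty$. It therefore lies between two positive constants. Thus both $\mathcal V$ and $\|\mathbf e\|^2+f_0(\omega_0)^2$ are comparable to $\|\mathbf e\|^2+\nu^2$. The latter is comparable to $\|\mathbf X-\mathbf X_{\bar\omega}\|^2+\nu^2$, because $\Omega\mapsto\mathbf X_\Omega$ is globally Lipschitz. Global exponential stability follows. ∎

## References

[1] X. Jiang, "Shifted dissipativity and rotor-angle feedback for orbital stability of power networks," arXiv:2604.25738, 2026.

[2] V. Natarajan and G. Weiss, "Almost global asymptotic stability of a grid-connected synchronous generator," *Math. Control Signals Syst.*, vol. 30, 2018.

[3] N. Barabanov, J. Schiffer, R. Ortega, and D. Efimov, "Conditions for almost global attractivity of a synchronous generator connected to an infinite bus," *IEEE Trans. Autom. Control*, vol. 62, no. 10, pp. 4905–4916, 2017.

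[4] S. Y. Caliskan and P. Tabuada, "Compositional transient stability analysis of multimachine power networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 1, pp. 4–14, 2014.

[5] C. Arghir and F. Dörfler, "Energy-based stabilization of network flows in multi-machine power systems," arXiv:1804.09681, 2018.

[6] M. Khodabakhshloo, E. L. Ratnam, and I. R. Petersen, "State-feedback passivity control for synchronous machine systems," arXiv:2611.07276, 2026.

[7] M. Khodabakhshloo, E. L. Ratnam, and I. R. Petersen, "Passivity control for synchronous machine systems using battery, field current and governor actuation," arXiv:2611.23603, 2026.

[8] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000, 2026.

[9] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

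[10] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, no. 5, pp. 473–478, 1973.

[11] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, no. 5, pp. 703–712, 1981.

[12] E. J. Davison and Ü. Özgüner, "Characterizations of decentralized fixed modes for interconnected systems," *Automatica*, vol. 19, no. 2, pp. 169–182, 1983.

[13] G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis: Theory and Applications*. World Scientific, 1996.

[14] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, pp. 72–84, 1962.

[15] Q.-C. Zhong and G. Weiss, "Synchronverters: Inverters that mimic synchronous generators," *IEEE Trans. Ind. Electron.*, vol. 58, no. 4, pp. 1259–1267, 2011.
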